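# Lower Bounds for Deterministic Interior-Point Algorithms with Many Newton Directions over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Algorithms of Ai-Zhang type split the Newton direction into two parts with separate step sizes. We ask how much can be gained from $k$ parts. We consider all deterministic algorithms that access the constraint operator only through Newton systems, with one scaling and $k$ simultaneously chosen right-hand sides per iteration. Let $r$ be the rank of the cone and $\varepsilon\le 1/9$ the precision. In this model, $k=r$ directions solve every linear program in one iteration. For semidefinite programming with large $r$, we prove that $k=\mathcal O(r)$ directions still require $\Theta(\sqrt r)$ iterations at fixed precision. The classical bound $\mathcal O(\sqrt r\log\varepsilon^{-1})$ is optimal whenever $k\log\varepsilon^{-1}\le r$ and $\log\varepsilon^{-1}\le\sqrt r$. For $r\le k\le r^2$ we obtain a lower bound of order $\min\{(r^3/k)^{1/4},r^2/k\}$, which is tight for $k\ge r^{5/3}$. For products of second-order cones of dimension at least $kr$, we prove the lower bound $\Omega(\min\{r^{1/3}\log\varepsilon^{-1},r\})$ for every $k$.

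**Keywords** symmetric cone; Euclidean Jordan algebra; interior-point methods; semidefinite programming; lower complexity bound

**2000 MR Subject Classification** 90C51; 90C22; 90C25; 90C60

## 1 Introduction

Linear programming (LP), second-order cone programming (SOCP) and semidefinite programming (SDP) are instances of linear programming over a symmetric cone $\mathcal K$, or $\mathcal K$-LP. The theory of interior-point methods (IPMs) developed in [17,18] treats them together. Its best iteration bound is $\mathcal O(\sqrt r\log\varepsilon^{-1})$, where $r$ is the rank of the underlying Jordan algebra.

For wide neighbourhoods of the central path, this bound was reached by Ai and Zhang [1] for linear complementarity problems. They split the right-hand side of the Newton system into its positive and negative parts and gave each part its own step size. Li and Terlaky [12] carried the idea to SDP, and Liu, Shang and Han [13] to symmetric cones with infeasible starting points. In [13] the two parts are groups of terms in a spectral decomposition, and separating them saves a factor $\sqrt r$ over the earlier long-step bounds. This suggests going further. One could give each of the $r$ eigenvalues its own step size, or use even more directions, and hope to get below $\sqrt r$ iterations. For LP this succeeds completely, since the $r$ spectral directions span all feasible directions.

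Earlier lower bounds do not decide the question for other cones. Todd and Ye [20] showed that a family of long-step methods can need $\Omega(r^{1/3})$ iterations to reduce the gap by a constant factor. Redundant Klee-Minty cubes give nearly tight bounds for certain path-following methods [6,14], and [2] excludes strong polynomiality for path-following with any self-concordant barrier. All these examples are linear programs, so they become trivial once $r$ directions are available.

We show that for SDP the complete spectral splitting does not improve the exponent of $r$. Our model contains every deterministic algorithm that uses the constraint operator only by solving, in each iteration, one Newton system with $k$ right-hand sides. Scalings, step sizes, memory and all other computations are unrestricted, and no neighbourhood is imposed. Put $\ell=\log\varepsilon^{-1}$. For large $r$ and $\varepsilon\le1/9$, the worst-case number of iterations is, up to absolute constants, at least

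$$
\min\{\sqrt r\,\ell,\ r\sqrt{\ell/k},\ r\}\quad\text{if } k\le r,
\qquad
\min\{(r^3/k)^{1/4}\sqrt\ell,\ r^2/k\}\quad\text{if } k\ge r .
$$

For SOCP with blocks of dimension at least $kr$, it is at least of order $\min\{r^{1/3}\ell,r\}$, however large $k$ is. We know of no earlier lower bound for IPMs that allows $r$ or more freely chosen directions per iteration. Randomized algorithms lie outside the model. So do algorithms that work directly with the constraint matrices, such as [19].

The proof uses a resisting oracle in the sense of Nemirovsky and Yudin [16], with queries made in batches as in [15]. The new point is that one low-rank perturbation can block a whole batch of Newton directions, and that the semidefinite cone has room for such a perturbation even under order $r^{3/2}$ linear constraints.

Section 2 collects the tools. Sections 3 and 4 define the problems and the algorithms. Section 5 proves the technical lemmas and then the lower bounds. Section 6 summarizes the results and the remaining gaps.

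## 2 Euclidean Jordan Algebras and Gaussian Matrices

The following facts can be found in [7]. Let $\mathcal J$ be a Euclidean Jordan algebra with dimension $N$, rank $r$, identity $e$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Its cone of squares $\mathcal K$ is self-dual, and $x\succeq y$ means $x-y\in\mathcal K$. Every $x$ has a spectral decomposition $x=\sum\lambda_ie_i$ in a Jordan frame $e_1,\dots,e_r$. We write

$$x^+=\sum\max(\lambda_i,0)e_i,\qquad \|x\|_F^2=\sum\lambda_i^2,\qquad \|x\|_2=\max|\lambda_i| .$$

For $p\in\operatorname{int}\mathcal K$, the quadratic representation $Q_p$ is a self-adjoint automorphism of $\mathcal K$ with $Q_pe=p^2$ and $Q_p^{-1}=Q_{p^{-1}}$.

For an idempotent $f$, the space $\mathcal J_f=\{x:f\circ x=x\}$ is a subalgebra with identity $f$, rank $\operatorname{tr}f$ and cone $\mathcal K_f=\mathcal K\cap\mathcal J_f$. If $f=\sum_{i\in I}e_i$, the orthogonal projection of $\sum\lambda_ie_i$ onto $\mathcal J_f$ is $\sum_{i\in I}\lambda_ie_i$.

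We denote the real symmetric $n\times n$ matrices by $\mathcal S^n$. A simple algebra of rank $r\ge4$ is isomorphic to the Hermitian $r\times r$ matrices over the reals, the complex numbers or the quaternions. In that case each $\mathcal J_f$ of rank $n$ contains a copy of $\mathcal S^n$ with identity $f$.

We also need two probabilistic results. For rectangular matrices, $\|\cdot\|_2$ is the operator norm.

**Theorem 2.1** ([3]). *Let $X=\sum\gamma_iM_i$, where the $M_i$ are real $n_1\times n_2$ matrices and the $\gamma_i$ are independent standard Gaussians. Put*

$$\sigma^2=\max\Big\{\Big\|\sum M_i^TM_i\Big\|_2,\Big\|\sum M_iM_i^T\Big\|_2\Big\},\qquad v^2=\big\|(\operatorname{tr}M_i^TM_j)_{i,j}\big\|_2 .$$

*Then $\mathbb E\|X\|_2\le C\big(\sigma+v\log^{3/2}(n_1+n_2)\big)$ for an absolute constant $C$.*

This form follows from the estimate $2\sigma+C\sqrt{\sigma v}\log^{3/4}(n_1+n_2)$ of [3]. Note that $v^2$ equals the norm of the covariance matrix of the entries of $X$.

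**Lemma 2.1.** *If $\phi$ is a polynomial of degree at most 4 in standard Gaussians and $\mathbb E\phi=0$, then $\mathbb P(\phi\ge0)\ge162^{-2}$.*

*Proof.* Assume $\phi\ne0$. Hypercontractivity [10, Chapter 5] gives $\|\phi\|_{L^4}\le9\|\phi\|_{L^2}$. By Hölder's inequality, $\|\phi\|_{L^2}\le81\|\phi\|_{L^1}$. Finally, $\frac12\|\phi\|_{L^1}=\mathbb E\max(\phi,0)\le\|\phi\|_{L^2}\mathbb P(\phi\ge0)^{1/2}$. □

## 3 $\mathcal K$-LP Problems and Approximate Solutions

For a linear map $A:\mathcal J\to\mathbb R^m$, consider

$$\text{(P)}\quad\min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal K\},\qquad
\text{(D)}\quad\max\{b^Ty:A^*y+s=c,\ s\in\mathcal K\}.$$

We call the problem *centered* if

$$AA^*=I,\qquad b=Ae,\qquad c=e.$$

Then $(e,0,e)$ lies on the central path and has duality gap $r$. Any problem with surjective $A$ and a known central point can be put in this form by scaling and a change of dual variables. Restricting to centered problems only strengthens a lower bound.

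Let $\mathrm{opt}$ be the optimal value of (P). An *$\varepsilon$-solution* is a point $x\in\mathcal K$ with

$$\|Ax-b\|\le\varepsilon,\qquad\langle c,x\rangle\le\mathrm{opt}+\varepsilon r. \tag{1}$$

Neither exact feasibility nor a dual solution is required. Throughout, $0<\varepsilon\le1/9$ and $\ell=\log\varepsilon^{-1}>2$.

## 4 Search Directions and Algorithm Framework

A *scaling* is a linear map $G:\mathcal J\to\mathcal J$ with $\langle y,Gy\rangle>0$ for all $y\ne0$. It need not be self-adjoint. The Newton system with right-hand side $(b',c',h)$ is

$$A\triangle x=b',\qquad A^*\triangle y+\triangle s=c',\qquad\triangle x+G\triangle s=h. \tag{2}$$

It has a unique solution, because a solution of the homogeneous system satisfies $0=\langle\triangle s,\triangle x\rangle=-\langle\triangle s,G\triangle s\rangle$.

**Algorithm 4.1.** *Input: $\mathcal J$, $m$, $b$, $\varepsilon$ and the number of directions $k$.*

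Step 1. As a deterministic function of the input and all earlier solutions, either output $x$ and stop, or choose a scaling $G$ and right-hand sides $(b_i',c_i',h_i)$, $i=1,\dots,k$.

Step 2. Obtain the $k$ exact solutions of (2), and go to Step 1.

An *iteration* is one execution of Step 2. Let $T(\mathcal J,k,\varepsilon)$ be the least $T$ such that some algorithm of this form finds an $\varepsilon$-solution of every centered problem within $T$ iterations.

The algorithm of [13] fits this framework with $k=2$. In its notation, $G=Q_{p^{-1}}L_{\tilde s}^{-1}L_{\tilde x}Q_{p^{-1}}$. The complete spectral splitting replaces the two parts of $\tau\mu e-\tilde x\circ\tilde s$ by its $r$ spectral terms, so $k=r$, or $k=r+1$ with a separate feasibility direction.

The framework also allows infeasible iterates, different primal and dual step sizes, and exact optimization over the span of all directions computed so far. Products with $A$ and $A^*$ are obtained with $G=I$. A corrector whose right-hand side depends on a predictor counts as another iteration.

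**Proposition 4.1.** *For an absolute constant $C$, we have $T(\mathcal J,k,\varepsilon)\le\min\{C\sqrt r\,\ell,\lceil N/k\rceil\}$. In particular, one iteration suffices for LP when $k\ge r$.*

*Proof.* The first bound is attained by the short-step method [18] started at $(e,0,e)$. For the second, take $G=I$ and $c'=h=0$, so that $\triangle x=A^*b'$. Hence $m\le N$ right-hand sides determine $A$. For LP, $N=r$. □

## 5 Analysis of Iteration Complexity

We construct $A$ while the algorithm runs. We maintain an element $\bar s\in\mathcal K$ which certifies that the primal directions found so far cannot bring the objective below $r/2$. In each iteration we move $\bar s$ so that it remains a certificate for all $k$ new directions. At the end we exhibit a feasible point whose value is well below $r/2$. The move is described by the following notion.

**Definition 5.1.** Let $\mathcal E$ be a Euclidean Jordan algebra with identity $e$ and rank $n$. A pair $(d,a)\in\mathcal E^2$ is *$(\alpha,\nu)$-blocking* if $s:=e+d\succeq e/2$ and, with $w:=Q_{s^{-1/2}}\big(e+\frac12(d-a)\big)$,

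- (B1) $\operatorname{tr}(s+s^{-1}-2e)\le n/\alpha$;
- (B2) $\lambda_{\min}(w)\le-\alpha$;
- (B3) $\operatorname{tr}w^+\le4n$, and $w$ has at most $\nu$ negative eigenvalues.

We say that $\mathcal E$ has property $\mathrm B(M,\alpha,\nu)$ if the following holds. For every subspace $Y\subseteq\mathcal E$ of codimension at most $M$, and every bilinear form $\mathfrak g$ with $\mathfrak g(y,y)\ge0$ for all $y$, there is an $(\alpha,\nu)$-blocking pair in $Y\times Y$ with

$$\mathfrak g(d+a,d-a)=0. \tag{3}$$

### 5.1 Technical Lemmas

**Lemma 5.1.** *Let $N\ge100$. Let $f_0$ be an idempotent with $\operatorname{tr}f_0\ge7r/8$ such that $\mathcal D:=(\mathcal J_{f_0}+\mathbb Re)^\perp$ has dimension at least $N/10$. Put $R=T(\mathcal J,k,\varepsilon)+2$. Suppose that*

$$kR\le N/50,\qquad\nu R\le r/16,$$

*and that every $\mathcal J_f$ of rank at least $3r/4$ has property $\mathrm B(5kR,\alpha,\nu)$. Then $R\ge\alpha\ell/290$.*

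*Proof.* Take $m=\lfloor N/20\rfloor$, so that $(k+1)R\le m$, and fix an optimal algorithm. We add two iterations, both with $G=I$, $b'=0$ and $c'=0$. The first comes at the start, has $h=e$, and supplies $b=-\triangle y$. The second comes at the end and has $h=x-e$, where $x$ is the output. There are now at most $R$ iterations. By inserting idle ones we may assume there are exactly $R$.

*The state.* After iteration $t$ we have:

- orthogonal subspaces $U,V\subseteq\mathcal J$ and a linear isometry $A:V\to\mathbb R^m$;
- elements $\bar s_t,c_t\in\mathcal J$ and an idempotent $f_t$;
- linear maps $P_t,D_t:\mathcal J_{f_t}\to\mathcal J$ that send $\mathcal K_{f_t}$ into $\mathcal K$.

The spaces $U,V$ only grow. The final operator will extend $A$ and satisfy $U\subseteq\ker A$ and $V\subseteq\operatorname{range}A^*$. We maintain

$$\dim U\le kt,\qquad\dim V\le(k+1)t,\qquad\operatorname{tr}f_t\ge7r/8-\nu t, \tag{4}$$

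$$\operatorname{tr}\bar s_t=r/2,\qquad\bar s_t-e\perp U, \tag{5}$$

$$P_t^*D_t=I,\qquad\rho_t:=\bar s_t-D_tf_t\succeq0,\qquad P_t^*\rho_t=0,\qquad P_t^*c_t\succeq0. \tag{6}$$

In particular $\bar s_t\succeq0$. Put $\theta_t=\operatorname{tr}P_t^*c_t$. Initially $U=V=\{0\}$, $\bar s_0=e/2$, $c_0=e$, $P_0y=2y$ and $D_0y=y/2$. Thus $\theta_0\le2r$.

Suppose iteration $t$ submits $G$ and $(b_i',c_i',h_i)$. We drop the index $t-1$ from $\bar s,f,P,D,\rho,\theta$.

*Step 1: the residuals.* While some $b_i'$ lies outside $A(V)$, add to $V$ a unit vector of $\mathcal D\cap(U+V)^\perp$. Map it to the normalized component of $b_i'$ orthogonal to $A(V)$. Such unit vectors exist because $\dim(U+V)\le N/50+m<\dim\mathcal D$. After at most $k$ additions there are $x_i\in V$ with $Ax_i=b_i'$. Put $h_i'=h_i-x_i-Gc_i'$.

*Step 2: the blocking pair.* In a spectral decomposition of $P^*c_{t-1}\in\mathcal J_f$, let $f'$ be the sum of the idempotents with eigenvalue at most $16\theta/r$. At most $r/16$ eigenvalues are larger, so $\operatorname{tr}f'\ge3r/4$. Moreover,

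$$\langle P^*c_{t-1},y\rangle\le\frac{16\theta}{r}\operatorname{tr}y\qquad(y\in\mathcal K_{f'}). \tag{7}$$

Let $Y$ consist of all $y\in\mathcal J_{f'}$ such that $y\perp P^*c_{t-1}$ and $Dy$ is orthogonal to

$$e,\qquad U,\qquad GV,\qquad G(\bar s-e),\qquad h_1',\dots,h_k'. \tag{8}$$

Its codimension is at most $(2k+1)t+2\le5kR$. Choose an $(\alpha,\nu)$-blocking pair $d,a\in Y$ satisfying (3) for $\mathfrak g(y,y')=\langle Dy,GDy'\rangle$.

*Step 3: the answers.* Put

$$w_t=\bar s+\tfrac12D(d-a).$$

By (5) and (8), $\operatorname{tr}w_t=r/2$ and $w_t-e\perp U$. Add $w_t-e$ to $V$ and extend the isometry. By (3) and (8),

$$\langle D(d+a),G(w_t-e)\rangle=\tfrac12\mathfrak g(d+a,d-a)=0.$$

Hence $D(d+a)\perp GV$ for the enlarged $V$ as well.

The compression of $G$ to $V$ is invertible. So there are $v_i\in V$ with $u_i:=h_i'-Gv_i\perp V$. Add $u_1,\dots,u_k$ to $U$ and return

$$\triangle x=x_i+u_i,\qquad\triangle y=-Av_i,\qquad\triangle s=c_i'+v_i .$$

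These solve (2) for every extension of $A$ with $AA^*=I$, $U\subseteq\ker A$ and $V\subseteq\operatorname{range}A^*$. Both $w_t-e$ and $D(d+a)$ are orthogonal to every $u_i$. Therefore, for the enlarged $U$,

$$w_t-e\perp U,\qquad\bar s+Dd-e=(w_t-e)+\tfrac12D(d+a)\perp U. \tag{9}$$

*Step 4: the new state.* Working in $\mathcal J_f$, put

$$s=f+d,\qquad w=Q_{s^{-1/2}}\big(f+\tfrac12(d-a)\big),\qquad\kappa=-\frac1{\lambda_{\min}(w)},\qquad\sigma=\frac{f+\kappa w}{1+\kappa}.$$

Here $s$ and $w$ are the elements of Definition 5.1 for $\mathcal J_{f'}$, each increased by $f-f'$. Thus $0<\kappa\le1/\alpha$, $\sigma\succeq0$ and $\operatorname{tr}w^+\le4r$.

In a spectral decomposition of $w$, let $f_*\in\mathcal J_{f'}$ be a primitive idempotent for $\lambda_{\min}(w)$. Let $f_t$ be the sum of the idempotents with nonnegative eigenvalue, and let $\sigma_1$ be the projection of $\sigma$ onto $\mathcal J_{f_t}$. Then

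$$\langle\sigma,f_*\rangle=0,\qquad\sigma_1\succeq f_t/(1+\kappa),\qquad0\preceq\sigma-\sigma_1\perp\mathcal J_{f_t}.$$

Taking powers of $\sigma_1$ in $\mathcal J_{f_t}$, define

$$\bar s_t=\frac{\bar s+Dd+\kappa w_t}{1+\kappa}=\rho+DQ_{s^{1/2}}\sigma,$$

$$P_t=PQ_{s^{-1/2}}Q_{\sigma_1^{-1/2}},\qquad D_t=DQ_{s^{1/2}}Q_{\sigma_1^{1/2}},$$

$$z_t=\kappa PQ_{s^{-1/2}}f_*\in\mathcal K,\qquad p_t=\langle c_{t-1},z_t\rangle\ge0,\qquad c_t=c_{t-1}+p_tw_t.$$

Now (4) follows from the construction and (B3), and (5) follows from (8) and (9). The first three parts of (6) follow from the definitions and $\rho_t=\rho+DQ_{s^{1/2}}(\sigma-\sigma_1)$. Since $w_t=\rho+DQ_{s^{1/2}}w$, we also have

$$P_t^*w_t=Q_{\sigma_1^{-1/2}}w^+\succeq0,\qquad\langle z_t,w_t\rangle=-1,\qquad\langle z_t,\bar s_t\rangle=0. \tag{10}$$

Together with $P_t\mathcal K_{f_t}\subseteq P\mathcal K_f$, this gives the last part of (6).

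We next bound $p_t$ and $\theta_t$. Since $\operatorname{tr}Q_{s^{-1/2}}f_*=\langle s^{-1},f_*\rangle\le2$, inequality (7) gives $p_t\le32\theta/(\alpha r)$. Write $s^{-1}=f-d+(s+s^{-1}-2f)$. The last term lies in $\mathcal K_{f'}$, and $d\perp P^*c_{t-1}$. So (7) and (B1) give

$$\langle P^*c_{t-1},s^{-1}\rangle\le(1+16/\alpha)\theta.$$

Using $\sigma_1^{-1}\preceq(1+\kappa)f_t$, we obtain

$$\theta_t=\langle Q_{s^{-1/2}}P^*c_{t-1}+p_tw,\sigma_1^{-1}\rangle\le(1+\kappa)\big((1+16/\alpha)\theta+4rp_t\big)\le\theta\exp(145/\alpha).$$

By induction, $p_t\le(64/\alpha)\exp(145(t-1)/\alpha)$. Summing over $t$ gives

$$1+\sum_{t=1}^Rp_t\le\exp(145R/\alpha). \tag{11}$$

*Step 5: the problem and a feasible point.* After iteration $R$, enlarge $V$ to dimension $m$ with vectors of $\mathcal D\cap(U+V)^\perp$. Extend the isometry and put $A=0$ on $V^\perp$. This defines a centered problem. Since (2) has a unique solution, the algorithm run on this problem receives exactly the answers of Step 3.

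We claim that

$$\langle z_j,w_t\rangle=0\quad(j<t),\qquad\langle z_j,w_t\rangle\ge0\quad(j>t). \tag{12}$$

For $j>t$ we have $z_j\in P_t\mathcal K_{f_t}$, and (10) applies. For $j<t$, suppose that $\langle z_j,\bar s_{t-1}\rangle=0$, which holds for $t=j+1$ by (10). Then the two nonnegative numbers $\langle z_j,\rho_{t-1}\rangle$ and $\operatorname{tr}D_{t-1}^*z_j$ vanish. As $D_{t-1}^*z_j\succeq0$, it follows that $D_{t-1}^*z_j=0$. Hence $z_j$ is orthogonal to $w_t$ and $\bar s_t$, and (12) follows by induction.

For $t=R,\dots,1$, define

$$\lambda_t=1+\sum_{j>t}\lambda_j\langle z_j,w_t\rangle>0,$$

and put $X_t=\sum_{j>t}\lambda_jz_j$ for $0\le t\le R$. By (10) and (12), $\langle X_0,w_t\rangle=-1$ for every $t$. Also

$$\langle c_{t-1},X_{t-1}\rangle=\lambda_tp_t+\langle c_{t-1},X_t\rangle=p_t+\langle c_t,X_t\rangle,$$

so $\operatorname{tr}X_0=\sum p_t$. Put

$$\Gamma=\frac{r}{2(1+\sum p_t)},\qquad x^*=\Gamma X_0\in\mathcal K_{f_0}.$$

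Then $\operatorname{tr}x^*=r/2-\Gamma$, and

$$\langle x^*-e,w_t-e\rangle=-\Gamma-(r/2-\Gamma)-r/2+r=0 .$$

The other generators of $V$ lie in $\mathcal D$, so they too are orthogonal to $x^*-e$. Thus $x^*$ is feasible, and $\mathrm{opt}\le r/2-\Gamma$.

*Step 6: the output.* By the added last iteration, $x-e=u+v$ with $u\in U$ and $v\in V$. Here $\|v\|_F=\|Ax-b\|\le\varepsilon$. By (5), $\|\bar s_R-e\|_F=\|\bar s_R\|_F\le r/2$, and

$$0\le\langle x,\bar s_R\rangle=\langle v,\bar s_R-e\rangle+\operatorname{tr}x-r/2\le\varepsilon r/2+\operatorname{tr}x-r/2.$$

With (1), this gives $\Gamma\le3\varepsilon r/2$. By (11), $145R/\alpha\ge\log(1/(3\varepsilon))\ge\ell/2$. □

We now construct blocking pairs in $\mathcal S^n$. The first task is to move a matrix into a given subspace by a correction that is evenly spread. The argument is a matrix version of the rescalings of Lewis [11] and Forster [8].

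**Lemma 5.2.** *Let $n\ge2$, let $Y\subseteq\mathcal S^n$ have codimension at most $M$, and let $\beta\ge2M/n$ be positive. There are a subspace $F\subseteq\mathbb R^n$ with $\dim F\ge n/2$ and at most $M$ pairs $A_j,B_j\in\mathcal S^n$, with $A_j$ supported on $F$, such that:*

1. *the map $\Phi(X)=\sum_j\langle A_j,X\rangle B_j$ satisfies $X-\Phi(X)\in Y$ for all $X\in\mathcal S^n$ supported on $F$;*
2. *$\sum A_j^2\preceq\beta I$ and $\sum B_j^2\preceq\beta I$;*
3. *the Gram matrices of $(A_j)$ and of $(B_j)$ are $\preceq I$.*

*Proof.* Let $(Z_j)$ be a basis of $Y^\perp$. Let $W$ maximize

$$2\beta\log\det W-\log\det\big(\operatorname{tr}Z_iWZ_jW\big)_{i,j}$$

over the compact set $I/n\preceq W\preceq I$. A change of basis alters this function by a constant. We may therefore assume that the matrices $\tilde Z_j=W^{1/2}Z_jW^{1/2}$ are orthonormal. Put $H=\sum\tilde Z_j^2$, so that $\operatorname{tr}H\le M$. The gradient at $W$ is $2W^{-1/2}(\beta I-H)W^{-1/2}$.

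Let $F$ and $F_0$ be the eigenspaces of $W$ for the eigenvalues $1$ and $1/n$. The optimality conditions give

$$H=\beta I-\Lambda+\Lambda_0,$$

where $\Lambda,\Lambda_0\succeq0$ are supported on $F$ and $F_0$ respectively. Hence $\beta\dim F^\perp\le\operatorname{tr}H\le M$, so $\dim F\ge n/2$.

Let $I_F$ be the orthogonal projector onto $F$. Put $A_j=I_F\tilde Z_jI_F$ and $B_j=W^{1/2}\tilde Z_jW^{1/2}$. Both families are images of an orthonormal family under contractions, which gives part 3. Part 1 follows from $\langle Z_i,B_j\rangle=\delta_{ij}$ and $\langle Z_i,X\rangle=\langle A_i,X\rangle$.

Finally, $\sum A_j^2\preceq I_FHI_F\preceq\beta I$ and $\sum B_j^2\preceq W^{1/2}HW^{1/2}$. The last matrix leaves $F_0$ invariant. Its norm is at most $M/n\le\beta$ on $F_0$ and at most $\beta$ on $F_0^\perp$. □

The next proof applies a matrix Khintchine inequality repeatedly, a technique from [9,4].

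**Lemma 5.3.** *In Lemma 5.2, let $\sqrt n\le\beta\le n$. Let $g_1,\dots,g_q$ be independent standard Gaussian vectors in $F$, with $1\le q\le\beta$. Then $X=\sum_i\Phi(g_ig_i^T-I_F)$ satisfies*

$$\mathbb E\|X\|_F^2\le2qM,\qquad\mathbb E\|X\|_2\le C\beta,$$

*where $C$ is an absolute constant.*

*Proof.* By part 3 of Lemma 5.2,

$$\mathbb E\|X\|_F^2\le q\sum_j\operatorname{Var}(g_1^TA_jg_1)=2q\sum_j\|A_j\|_F^2\le2qM.$$

Let $g_i'$ be independent copies of the $g_i$. By Jensen's inequality we may replace $I_F$ by $g_i'g_i'^T$. Rotating each pair $(g_i,g_i')$ by $\pi/4$ then gives $\mathbb E\|X\|_2\le2\mathbb E\|X'\|_2$, where

$$X'=\sum_{i,j}(g_i'^TA_jg_i)B_j.$$

Use orthonormal coordinates in $F$, write $\mathbf e_i$ for coordinate vectors, and put

$$\mathbf C=\sum_{i,j}\mathbf e_i\otimes A_jg_i\otimes B_j,\qquad\mathbf A=\sum_{i,j}\mathbf e_i\otimes A_jg_i\otimes\mathbf e_j^T.$$

Given the $g_i$, the matrix $X'$ is a Gaussian series with coefficients $\sum_j(A_jg_i)_lB_j$. Its parameters in Theorem 2.1 are $\sigma=\|\mathbf C\|_2$ and, by part 3, $v\le\|\mathbf A\|_2$. All dimensions here are polynomial in $n$. With $L=\log^{3/2}n$ we get

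$$\mathbb E\|X'\|_2\le C\big(\mathbb E\|\mathbf C\|_2+L\,\mathbb E\|\mathbf A\|_2\big). \tag{13}$$

The matrix $\mathbf C$ is itself a Gaussian series, with coefficients $M_{il}=\sum_j\mathbf e_i\otimes A_j\mathbf e_l\otimes B_j$. By parts 2 and 3,

$$\sum M_{il}^TM_{il}=q\sum_{j,j'}\langle A_j,A_{j'}\rangle B_jB_{j'}\preceq q\sum_jB_j^2\preceq\beta^2I,$$

$$\sum M_{il}M_{il}^T=I_q\otimes\Big(\sum_jA_j\otimes B_j\Big)^2\preceq\beta^2I.$$

The second line uses the Cauchy-Schwarz inequality $\|\sum A_j\otimes B_j\|_2^2\le\|\sum A_j^2\|_2\|\sum B_j^2\|_2$. The Gram matrix of the $M_{il}$ is $I_q\otimes\sum_{j,j'}\langle B_j,B_{j'}\rangle A_jA_{j'}\preceq\beta I$. Hence $\mathbb E\|\mathbf C\|_2\le C(\beta+\sqrt\beta L)$.

For $\mathbf A$, the first of these three matrices becomes $q(\langle A_j,A_{j'}\rangle)_{j,j'}$, and the other two become $I_q\otimes\sum A_j^2$. All have norm at most $\beta$, so $\mathbb E\|\mathbf A\|_2\le C\sqrt\beta L$. The claim follows from (13), because $L^2\le Cn^{1/4}\le C\sqrt\beta$. □

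**Lemma 5.4.** *There are absolute constants $c_0,C_0,n_0>0$ with the following property. If $n\ge n_0$, $\alpha\ge1$ and*

$$M\le c_0n^2,\qquad\alpha^3(M+n^{3/2})\le c_0n^3, \tag{14}$$

*then $\mathcal S^n$ has property $\mathrm B(M,\alpha,1+C_0\alpha^2M/n^2)$. If in addition*

$$\alpha(M+n^{3/2})\le c_0n^2, \tag{15}$$

*then $\mathcal S^n$ has property $\mathrm B(M,\alpha,1)$.*

*Proof.* We fix a large absolute constant $C_1\ge1$ first, then take $c_0$ small and $n_0$ large. Given $Y$ and $\mathfrak g$, put

$$\beta=\frac{2M}n+\sqrt n,\qquad\mu=\frac{40\alpha}n,\qquad q=\lceil(4C_1\mu\beta)^2\rceil,\qquad\gamma=\frac\mu{\sqrt q}.$$

By (14), $\beta\le n$, $\alpha^2\le c_0^{2/3}n$ and $\alpha^3\beta\le2c_0n^2$. Hence

$$\mu+\mu^2\beta\le\delta/\alpha,\qquad\delta:=40c_0^{2/3}+3200c_0, \tag{16}$$

and $\delta$ can be made as small as we wish. It follows that

$$q\le1+16C_1^2\delta\beta\le\beta,\qquad C_1\gamma q\le C_1\gamma\beta\le\tfrac14,\qquad\gamma q\le\mu+4C_1\mu^2\beta\le4C_1\delta/\alpha. \tag{17}$$

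Take $F$ and $\Phi$ from Lemma 5.2. Let $g_0,\dots,g_q$ be independent standard Gaussian vectors in $F$, and put

$$S=\sum_{i=1}^qg_ig_i^T,\qquad X=\Phi(S-qI_F),\qquad X_0=\Phi(g_0g_0^T-I_F),\qquad\eta=\frac{g_0}{\|g_0\|},$$

$$d_1=\gamma(S-qI_F-X),\qquad a=\mu(g_0g_0^T-I_F-X_0).$$

The matrices $d_1,a$ lie in $Y$. They are independent with mean zero, and they have the same covariance because $\gamma^2q=\mu^2$. So $\phi=\mathfrak g(d_1+a,d_1-a)$ has mean zero. By Lemma 2.1, $\phi\ge0$ with probability at least $162^{-2}$.

By Lemma 5.3 and the inequalities of Markov and Chebyshev, each of the following seven bounds fails with probability at most $10^{-6}$, once $C_1$ and $n_0$ are large:

$$\|X\|_2\le C_1\beta,\qquad\|X_0\|_2\le C_1\beta,\qquad\|X\|_F^2\le C_1qM,\qquad\|X_0\|_F^2\le C_1M,$$

$$\operatorname{tr}S\le C_1qn,\qquad\eta^TS\eta\le C_1q,\qquad\|g_0\|^2\ge n/3.$$

Since $7\cdot10^{-6}<162^{-2}$, we can fix an outcome satisfying all of them and $\phi\ge0$.

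The function $\tau\mapsto\mathfrak g(\tau d_1+a,\tau d_1-a)$ is nonpositive at $0$ and nonnegative at $1$. Choose a zero $\tau\in[0,1]$ and put $d=\tau d_1$. Then (3) holds. It remains to show that $(d,a)$ is blocking.

*Condition (B1).* Write $d=\tau\gamma S-E$, where $E=\tau\gamma(qI_F+X)$. By (17), $\|E\|_2\le1/2$. Hence $s=I+d\succeq I-E\succeq I/2$, and $s^{-1}\preceq I+E+2E^2$. Therefore

$$\operatorname{tr}(s+s^{-1}-2I)\le\gamma\operatorname{tr}S+2\|E\|_F^2\le C_1\gamma qn+4\gamma^2q^2n+4C_1\mu^2M .$$

By (16), (17) and $M\le\beta n/2$, this is at most $n/\alpha$ for small $\delta$.

*Condition (B2).* Put

$$W=I+\tfrac12(d-a)=\tfrac12(I+s)+\tfrac\mu2(I_F+X_0)-\tfrac\mu2g_0g_0^T,$$

so that $w=s^{-1/2}Ws^{-1/2}$. We have

$$\eta^Td\eta\le C_1\gamma q+\tfrac12\le1,\qquad\eta^Ta\eta\ge\mu\big(n/3-1-\sqrt{C_1M}\big)\ge\mu n/4=10\alpha.$$

Thus $\eta^TW\eta\le\frac32-5\alpha\le-2\alpha\le-\alpha\,\eta^Ts\eta$, which proves (B2).

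*Condition (B3).* The positive semidefinite matrix $W_1=\frac12(I+s)+\frac\mu2(I+X_0^+)$ satisfies $W\preceq W_1$. By (16),

$$\operatorname{tr}w^+\le\operatorname{tr}(s^{-1}W_1)\le\tfrac32n+\mu n+\mu\sqrt{C_1Mn}\le4n.$$

The matrices $w$ and $W$ have the same inertia, and

$$W\succeq\tfrac12(I+\mu X_0)-\tfrac\mu2g_0g_0^T.$$

The matrix $I+\mu X_0$ has at most $\mu^2\|X_0\|_F^2\le1600C_1\alpha^2M/n^2$ negative eigenvalues. Under (15) it has none, because $\mu\|X_0\|_2\le80C_1c_0\le1$. The rank-one term adds at most one negative eigenvalue. Take $C_0=1600C_1$. □

### 5.2 Complexity for Semidefinite Programming

**Theorem 5.1.** *There are absolute constants $c_1,r_0>0$ such that the following holds. Let $\mathcal J$ be a simple Euclidean Jordan algebra of rank $r\ge r_0$, for example $\mathcal S^r$. Let $0<\varepsilon\le1/9$ and $\ell=\log\varepsilon^{-1}$. Then*

$$T(\mathcal J,k,\varepsilon)+2\ \ge\ c_1\cdot\begin{cases}\min\{\sqrt r\,\ell,\ r\sqrt{\ell/k},\ r\},&1\le k\le r,\\[4pt]\min\{(r^3/k)^{1/4}\sqrt\ell,\ r^2/k\},&k\ge r.\end{cases}$$

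*Proof.* Put $R=T(\mathcal J,k,\varepsilon)+2$ and suppose that the bound fails. Set

$$M=5kR,\qquad\alpha=\max\{1,300R/\ell\}.$$

We show that Lemma 5.1 applies when $c_1$ is small and $r_0$ is large. Its conclusion $R\ge\alpha\ell/290>R$ is then a contradiction.

Take an idempotent $f_0$ of rank $\lceil7r/8\rceil$. Then $\dim\mathcal D/N\to15/64$ as $r\to\infty$, so $\dim\mathcal D\ge N/10$. In both ranges of $k$, failure of the bound implies

$$R\le c_1r,\qquad kR\le c_1r^2,\qquad\alpha\le1+300c_1\sqrt r. \tag{18}$$

Since $N\ge r^2/2$, we have $kR\le N/50$. Each $\mathcal J_f$ of rank $n$ contains $\mathcal S^n$ with the same identity. It therefore suffices to verify property B for $\mathcal S^n$ with $3r/4\le n\le r$. By (18), $M\le c_0n^2$ and $\alpha^2\le n$.

Suppose $k\le r$. Then $kR^2\le c_1^2r^2\ell$, so

$$\alpha M\le5kR+1500kR^2/\ell\le(5c_1+1500c_1^2)r^2.$$

Together with (18), this gives (15). Multiplying by $\alpha^2\le n$ gives (14). Lemma 5.4 applies with $\nu=1$, and $\nu R\le r/16$.

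Suppose $k\ge r$. Then $kR^4\le c_1^4r^3\ell^2$, so

$$R\alpha^2M\le5kR^2+450000\,kR^4/\ell^2\le(5c_1^2+450000c_1^4)r^3. \tag{19}$$

Since $\ell>2$, we have $\alpha\le150R$. Thus (18) and (19) give (14). Lemma 5.4 applies with $\nu=1+2C_0\alpha^2M/r^2$. Again by (18) and (19), $\nu R\le r/16$. □

Combining Theorem 5.1 with Proposition 4.1 determines the complexity in three ranges.

**Corollary 5.1.** *Let $\mathcal J$ be simple and of sufficiently large rank, and let $0<\varepsilon\le1/9$.*

1. *If $k\ell\le r$ and $\ell\le\sqrt r$, then $T(\mathcal J,k,\varepsilon)=\Theta(\sqrt r\log\varepsilon^{-1})$.*
2. *If $\varepsilon$ is fixed and $k=\mathcal O(r)$, then $T(\mathcal J,k,\varepsilon)=\Theta(\sqrt r)$. This includes the complete spectral splitting.*
3. *If $k\ge r^{5/3}$, then $T(\mathcal J,k,\varepsilon)+2=\Theta(1+r^2/k)$.*

In the third range, reconstructing the whole operator $A$ is an optimal deterministic strategy up to constants.

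### 5.3 Complexity for Second-Order Cone Programming

For second-order cones the dimension can grow while the rank stays fixed. This gives a bound that does not decrease with $k$. The exponent $1/3$ also appears in upper bounds for grouped least squares at fixed precision [5].

**Theorem 5.2.** *Let $k\ge1$, and let $\mathcal K$ be a product of $r/2$ second-order cones, each of dimension $N_0\ge kr$. If $r$ exceeds an absolute constant and $0<\varepsilon\le1/9$, then*

$$T(\mathcal J,k,\varepsilon)+2\ge\min\Big\{\frac{r^{1/3}\log\varepsilon^{-1}}{1450},\ \frac r{16}\Big\}.$$

*Proof.* Put $R=T(\mathcal J,k,\varepsilon)+2$ and assume $R\le r/16$. We apply Lemma 5.1 with $\alpha=r^{1/3}/5$ and $\nu=1$. Let $f_0$ be the sum of the identities of all but $\lfloor r/16\rfloor$ blocks. Since $N=rN_0/2$, for large $r$ we have $\dim\mathcal D=\lfloor r/16\rfloor N_0-1\ge N/10$ and $kR\le N/50$.

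Let $\mathcal J_f$ have rank $n\ge3r/4$, and let $Y$ and $\mathfrak g$ be as in Definition 5.1 with $M=5kR$. The subalgebra $\mathcal J_f$ contains $q+1\ge r/4$ whole blocks. Because $5kR<N_0-1$, each of these blocks contains a nonzero element $\xi_i\in Y$ of trace zero. Normalize it to have eigenvalues $\pm1$. Number the blocks $0,\dots,q$ so that $\mathfrak g(\xi_0,\xi_0)$ is smallest.

Put $\gamma=4\alpha/\sqrt q$, which is at most $1/2$ for large $r$, and let

$$a=4\alpha\xi_0,\qquad d_1=\gamma\sum_{i=1}^q\pm\xi_i .$$

The average of $\mathfrak g(d_1+a,d_1-a)$ over all signs is

$$\gamma^2\sum_{i=1}^q\mathfrak g(\xi_i,\xi_i)-16\alpha^2\mathfrak g(\xi_0,\xi_0)\ge0.$$

Fix signs for which the value is nonnegative. As in Lemma 5.4, some $d=\tau d_1$ with $\tau\in[0,1]$ satisfies (3).

We have $s=f+d\succeq f/2$, and

$$\operatorname{tr}(s+s^{-1}-2f)\le2\operatorname{tr}d^2\le64\alpha^2\le n/\alpha.$$

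On block $0$, the element $w$ has eigenvalues $1\pm2\alpha$. All its other eigenvalues lie in $[0,3/2]$. For large $r$ we have $1\le\alpha\le n$, so (B2) and (B3) hold with $\nu=1$. Lemma 5.1 gives $R\ge r^{1/3}\ell/1450$. □

## 6 Conclusions

The usual analysis of IPMs gives the same iteration bound for all symmetric cones of a given rank. With many directions per iteration, cones of equal rank behave differently. At fixed precision, $r$ directions solve LP in one iteration, whereas deterministic algorithms in the same framework need $\Theta(\sqrt r)$ iterations for SDP. Table 1 lists the bounds on $T+2$ up to absolute constants, for large $r$ and $\log9\le\ell\le\sqrt r$.

**Table 1.** Iteration Bounds for Algorithm 4.1

| Cone | Directions | Lower bound | Upper bound |
|---|---|---|---|
| LP | $k\ge r$ | $1$ | $1$ |
| SOCP, blocks of dimension $\ge kr$ | any $k$ | $r^{1/3}\ell$ | $\sqrt r\,\ell$ |
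| SDP | $k\le r/\ell$ | $\sqrt r\,\ell$ | $\sqrt r\,\ell$ |
| SDP | $r/\ell\le k\le r$ | $r\sqrt{\ell/k}$ | $\sqrt r\,\ell$ |
| SDP | $r\le k\le r^{5/3}$ | $\min\{(r^3/k)^{1/4}\sqrt\ell,\ r^2/k\}$ | $\min\{\sqrt r\,\ell,\ r^2/k\}$ |
| SDP | $r^{5/3}\le k\le r^2$ | $r^2/k$ | $r^2/k$ |

Three rows of the table are not known to be tight. In particular, for SDP with $k=r$ the two bounds differ by a factor $\sqrt\ell$. The hard problems depend on the algorithm, and the constants make the bounds meaningful only asymptotically. The proof does not cover randomized algorithms, or many different scalings used in parallel within one iteration.
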